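\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Asymptotically Sharp Euclidean Shapley--Folkman Bounds\\
for \Lnat-convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R(n,m)$ be the largest possible Euclidean distance from the Minkowski
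sum of $m$ \Lnat-convex sets in $\ZZ^n$ to a point of its convex hull.
Murota and Tamura bounded $R(n,m)$ by grouping the summands in pairs.
This paper determines $R(n,m)$ up to a factor $1+o(1)$ as
$\min(n,m)\to\infty$, with no restriction on the ratio $n/m$.
The limiting value of $R(n,m)^2/(nm)$ is a piecewise linear function of
$n/m$ with a break at every positive integer. The lower bound is given by
holes constructed from multiplicative characters of finite fields.
We also prove that $R(n,m)\le (n+1)/4$, with equality if and only if
$m\ge n$ and a Hadamard matrix of order $n+1$ exists, and that
$R(n,m)^2\le n(m+1)/12$ for $m\ge2$.
\end{abstract}

\noindent{\bf Keywords}: Discrete convex analysis, \Lnat-convex set,
Minkowski sum, Shapley--Folkman theorem, Hadamard matrix, orthogonal array

\section{Introduction}\label{SCintro}

A Minkowski sum of many sets is nearly convex, and the
Shapley--Folkman--Starr theorem \cite{Sta69} makes this precise in terms of
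Euclidean distance; see Cassels \cite{Cas75} for a probabilistic proof and
Fradelizi--Madiman--Marsiglietti--Zvavitch \cite{FMMZ18} for a survey.
Murota--Tamura \cite{MT} obtained counterparts of this theorem in discrete
convex analysis \cite{Mdca}, in which the bounds depend only on the
dimension and the number of summands.

We fix some notation. The convex hull of a set $S\subseteq\RR^n$ is written
$\overline S$, the Euclidean norm is written $\|\cdot\|$, and
$\dist(x,S)=\inf_{z\in S}\|x-z\|$. The Minkowski sum of $S_1,\dots,S_m$ is
\[
 W=S_1+\cdots+S_m=\{z^1+\cdots+z^m\mid z^i\in S_i\ (i=1,\dots,m)\}.
\]
When $W\subseteq\ZZ^n$, an integer point of $\overline W\setminus W$ is
called a {\em hole}. Put
\[
 \beta(n,m)=\frac12\sqrt{n\cdot\min(n,m)} .
\]
The Euclidean bounds of \cite[Theorems 3.2 and 3.5(2)]{MT} read as follows.
The two classes of sets are defined in Section~\ref{SCprelim}.

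\begin{theorem}[Murota--Tamura]\label{THmt}
Let $S_1,\dots,S_m\subseteq\ZZ^n$ with $n\ge2$, let $W=S_1+\cdots+S_m$,
and let $x\in\overline W$.

\noindent{\rm(1)} If every $S_i$ is integrally convex, then
$\dist(x,W)\le\beta(n,m)$.

\noindent{\rm(2)} If every $S_i$ is \Lnat-convex, then
$\dist(x,W)\le\beta(n,\lceil m/2\rceil)$.
\end{theorem}

Part (1) is attained whenever a Hadamard matrix of order $n$ exists
(Remark~\ref{RMic}). Part (2) is deduced from part (1) through the fact that
the sum of two \Lnat-convex sets is integrally convex. This fails for three
sets, so the summands cannot be put in larger groups.

The aim of this paper is to find how far part (2) can be improved.
We show that the bound is attained only for $m\le2$, and that, as
$\min(n,m)\to\infty$, the best bound is smaller by an explicit factor
between $1/2$ and $\sqrt{2/3}$.
Section~\ref{SCprelim} collects the facts needed about \Lnat-convex sets,
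and Section~\ref{SCresult} states the results.
Theorem~\ref{THlower} is the lower bound and Theorem~\ref{THupper} is the
matching upper bound. Theorems \ref{THhad} and \ref{THfew} give bounds
without error terms, for many summands and for few summands respectively.
Section~\ref{SCproof} contains the proofs. The proof of Theorem~\ref{THhad}
uses a rounding inequality of Tinarrage \cite{Tin26} and Pinasco
\cite{Pin26}, whose work is discussed in Remark~\ref{RMrelated}.

\section{Preliminaries from Discrete Convex Analysis}\label{SCprelim}

\subsection{\Lnat-convex sets and chains}

We write $\one=(1,\dots,1)$. The operations $\lfloor\cdot\rfloor$,
$\lceil\cdot\rceil$, and $\fr(y)=y-\lfloor y\rfloor$ act on vectors
componentwise. A nonempty set $S\subseteq\ZZ^n$ is {\em integrally convex}
if each $y\in\overline S$ is a convex combination of points $z\in S$ with
$\lfloor y\rfloor\le z\le\lceil y\rceil$. It is {\em \Lnat-convex} if it
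contains $\lfloor (z+z')/2\rfloor$ and $\lceil (z+z')/2\rceil$ for all
$z,z'\in S$. By \cite[Section 5.5]{Mdca}, an \Lnat-convex set is the set of
integer solutions of a system
\begin{equation}\label{system}
 a_j\le z_j\le b_j,\qquad z_j-z_l\le c_{jl}\qquad(1\le j,l\le n),
\end{equation}
whose constants are integers or infinite.

By a {\em chain} we mean a set $\{z^1,\dots,z^k\}$ of distinct integer
vectors with $z^1\le\cdots\le z^k\le z^1+\one$. A chain is \Lnat-convex,
because rounding the midpoint of two of its points returns those points.
Its successive differences are nonzero $\{0,1\}$-vectors with disjoint
supports, so its points are affinely independent.

Every $y\in\RR^n$ determines the chain
\[
 C(y)=\{\lfloor y+t\one\rfloor\mid 0\le t<1\},
\]
familiar from the Lov\'asz extension \cite{Lov83}. Each point of $C(y)$ is
taken on an interval of values of $t$ of positive length. For $t$ uniform
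in $[0,1)$, each component of $\lfloor y+t\one\rfloor$ takes at most two
consecutive values, and
\begin{equation}\label{unbiased}
 \EE\lfloor y+t\one\rfloor=y,\qquad
 \EE\,\|\lfloor y+t\one\rfloor-y\|^2\le \frac n4 .
\end{equation}
Thus the lengths of these intervals are the barycentric coordinates of $y$
in $\overline{C(y)}$. If $y$ satisfies \eqref{system}, so does every point
of $C(y)$. Hence
\begin{equation}\label{chaininS}
 S\text{ is \Lnat-convex},\ \ y\in\overline S
 \quad\Longrightarrow\quad C(y)\subseteq S .
\end{equation}
In particular, if $C$ is a chain and $y\in\overline C$, then $C(y)$ consists
of the points of $C$ at which $y$ has a positive barycentric coordinate.

\subsection{Minkowski sums of \Lnat-convex sets}

The usual proof of the Shapley--Folkman lemma also bounds the total number
of points used (see, e.g., \cite[Theorem 2.3]{AB23}). For chains it gives
the following.

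\begin{lemma}\label{LMsf}
Let $S_1,\dots,S_m\subseteq\ZZ^n$ be \Lnat-convex sets with sum $W$.
Every $x\in\overline W$ can be written as $x=y^1+\cdots+y^m$ with
$y^i\in\overline{S_i}$ and $\sum_{i=1}^m(|C(y^i)|-1)\le n$.
\end{lemma}

\begin{proof}
Write $x=\sum_i u^i$ with $u^i\in\overline{S_i}$. The $n+m$ equations
\[
 \sum_{i=1}^m\sum_{z\in C(u^i)}\lambda_{iz}z=x,\qquad
 \sum_{z\in C(u^i)}\lambda_{iz}=1\quad(i=1,\dots,m)
\]
have a nonnegative solution, and hence one with at most $n+m$ positive
entries. For this solution put $y^i=\sum_z\lambda_{iz}z$. Then
$C(y^i)=\{z\in C(u^i)\mid\lambda_{iz}>0\}\subseteq S_i$.
\end{proof}

\section{Results}\label{SCresult}

Let $R(n,m)$ be the supremum of $\dist(x,W)$ over all sums $W$ of $m$
\Lnat-convex sets in $\ZZ^n$ and all $x\in\overline W$. Define $R_{\ZZ}(n,m)$
in the same way with $x\in\overline W\cap\ZZ^n$, so that
$R_{\ZZ}(n,m)\le R(n,m)$. By \eqref{chaininS} it suffices to take chains as
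summands. There are finitely many chains up to translation, so both suprema
are attained.

Write $n=dm+\rho$ with integers $d\ge0$ and $0\le\rho<m$, and define
\begin{equation}\label{psidef}
 \psi(n,m)=(m-\rho)\Bigl(1-\frac1{(d+1)^2}\Bigr)
          +\rho\Bigl(1-\frac1{(d+2)^2}\Bigr).
\end{equation}
Since $1-k^{-2}$ is increasing and concave in $k$, we have
\begin{equation}\label{psimax}
 \psi(n,m)=\max\Bigl\{\sum_{i=1}^m\Bigl(1-\frac1{k_i^2}\Bigr)\Bigm|
 k_i\in\ZZ,\ k_i\ge1,\ \sum_{i=1}^m(k_i-1)\le n\Bigr\}.
\end{equation}
In particular, $\frac34\min(n,m)\le\psi(n,m)\le\min(n,m)$.

\begin{theorem}\label{THlower}
For every $\varepsilon>0$ there is $N$ such that, whenever $\min(n,m)\ge N$,
some sum $W$ of $m$ \Lnat-convex sets in $\ZZ^n$ has a point
$x\in\overline W\cap\ZZ^n$ with
\[
 \dist(x,W)^2\ge(1-\varepsilon)\,\frac n{12}\,\psi(n,m).
\]
\end{theorem}

\begin{theorem}\label{THupper}
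For all $n,m\ge1$,
\[
 R(n,m)^2\le\frac n{12}\bigl(\psi(n,m)+5+\ln\min(n,m)\bigr).
\]
\end{theorem}

Since $\psi(n,m)\ge\frac34\min(n,m)$, the two theorems match asymptotically.

\begin{corollary}\label{COmain}
As $\min(n,m)\to\infty$, both $R(n,m)$ and $R_{\ZZ}(n,m)$ are equal to
$(1+o(1))\sqrt{n\,\psi(n,m)/12}$.
\end{corollary}

Some limiting values, as $\min(n,m)\to\infty$, are listed below. The last
row is the factor by which Theorem~\ref{THmt}(2) can be improved.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
 \lim n/m & \le 1/2 & 1 & 2 & 3 & \infty\\ \hline
 R(n,m)^2/(n\min(n,m)) & 1/16 & 1/16 & 2/27 & 5/64 & 1/12\\
 R(n,m)/\beta(n,\lceil m/2\rceil)
   & 1/2 & \sqrt{1/2} & \sqrt{16/27} & \sqrt{5/8} & \sqrt{2/3}\\ \hline
\end{array}
\]
Thus, when $m\to\infty$ and $n/m\to\infty$, the argument $\lceil m/2\rceil$
in Theorem~\ref{THmt}(2) can be replaced by $(1/3+o(1))m$, and the constant
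$1/3$ is best possible.

For $m\ge n$, Corollary~\ref{COmain} gives $R(n,m)\sim n/4$. The next theorem
refines this. Recall that a {\em Hadamard matrix} is a square
$\{\pm1\}$-matrix with pairwise orthogonal rows.

\begin{theorem}\label{THhad}
For all $n,m\ge1$ we have $R(n,m)\le(n+1)/4$. Equality holds if and only if
$m\ge n$ and there exists a Hadamard matrix of order $n+1$.
\end{theorem}

\begin{example}\label{EXhad}
The ``if'' part comes from the standard Hadamard example of discrepancy
theory \cite{AS16}. Let $(H_{ij})_{0\le i,j\le n}$ be a Hadamard matrix,
normalized so that all entries in row $0$ and column $0$ are $1$.
Put $v^i_j=(1-H_{ij})/2$ for $1\le i,j\le n$, and let $S_i=\{\zero,v^i\}$.
Any further summands are $\{\zero\}$. We have $\|v^i\|^2=(n+1)/2$ and
$\langle v^i,v^l\rangle=(n+1)/4$ for $i\ne l$.
Let $x=\frac12\sum_iv^i=\frac{n+1}4\one$. For each $z\in W$ there are signs
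$\epsilon_i=\pm1$ with
\[
 \|z-x\|^2=\frac14\Bigl\|\sum_{i=1}^n\epsilon_iv^i\Bigr\|^2
 =\frac{n+1}{16}\Bigl(n+\Bigl(\sum_{i=1}^n\epsilon_i\Bigr)^2\Bigr)
 \ge\frac{(n+1)^2}{16},
\]
since $n$ is odd. The case $n=3$ is the hole $(1,1,1)$ of Murota--Shioura
\cite[Example 4.12]{MS01}, which also appears in \cite{MT}.
\end{example}

For few summands the logarithmic term in Theorem~\ref{THupper} is not
negligible, and the following bound is better.

\begin{theorem}\label{THfew}
For $n\ge1$ and $m\ge2$ we have $R(n,m)^2\le n(m+1)/12$.
Equality holds if $m=2$, or if $m=3$ and $n$ is divisible by $3$.
For each fixed $m$ we have $\liminf_{n\to\infty}R(n,m)^2/n\ge m/12$.
\end{theorem}

\begin{corollary}
Let $n\ge2$. Then $R(n,m)=\beta(n,\lceil m/2\rceil)$ if and only if $m\le2$.
\end{corollary}

\begin{proof}
For $m\le2$, take $W=\{\zero,\one\}$ and $x=\one/2$. For $3\le m\le2n$,
Theorem~\ref{THfew} applies with $(m+1)/12<\lceil m/2\rceil/4$.
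For $m>2n$, Theorem~\ref{THhad} applies with $(n+1)/4<n/2$.
\end{proof}

\begin{remark}\label{RMic}
Let $h^1,\dots,h^n$ be the rows of a Hadamard matrix of order $n$.
The sets $\{\zero,h^i\}$ with $i\le\min(n,m)$ are integrally convex, and
the center of their sum is at distance $\beta(n,m)$ from every point of the
sum. This is the usual orthogonal example for the
Shapley--Folkman--Starr theorem, and it shows that Theorem~\ref{THmt}(1)
is exact for such $n$. The set $\{\zero,h^i\}$ is \Lnat-convex only if
$h^i=\pm\one$.
\end{remark}

\begin{remark}\label{RMrelated}
Apart from \cite{MT}, the closest earlier results concern vector balancing.
\begin{itemize}
\item
Ambrus--Bozzai \cite{AB23} treat arbitrary families of vectors in a ball.
Applied to chains, their Euclidean estimate gives $\beta(n,m)$.
Their estimate in the maximum norm gives $\|x-z\|_\infty=O(\sqrt n)$
for some $z\in W$. The maximum norm is not studied here.
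\item
Let $u^1,\dots,u^M$ have norm at most $1$, where $M\ge2$, and let
$p\in[0,1]^M$ have an integer sum $\kappa$. Tinarrage
\cite[Lemma 7]{Tin26} proved, in an equivalent form, that some
$\xi\in\{0,1\}^M$ with sum $\kappa$ satisfies
$\|\sum_i(\xi_i-p_i)u^i\|^2\le\kappa(M-\kappa)/(M-1)$.
Pinasco \cite[Theorems 1.2 and 3.1]{Pin26} proved the same bound in mean
square for a random $\xi$ with mean $p$. He also showed that, for
$2\le\kappa\le M-2$, only the regular simplex is extremal.
The case of Theorem~\ref{THhad} in which every summand has two points
follows readily from these results. What Theorem~\ref{THhad} adds is that
arbitrary \Lnat-convex summands are no worse.
\item
For two-point summands and $m\le n$, the same inequality bounds the squared
distance by $n(m+1)^2/(16m)$, which is about $nm/16$. The larger constants
in Theorem~\ref{THlower} therefore require longer chains.
\end{itemize}
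\end{remark}

\section{Proofs}\label{SCproof}

For a finite index set $J$ and $u\in\RR^J$ we put
\[
 Q(u)=\min_{c\in\RR}\|u-c\one\|^2 .
\]
This is the squared norm of the projection of $u$ onto $\one^{\perp}$.
It is also $|J|$ times the variance of $u_j$ for a uniformly random $j\in J$.
We write
\[
 \sigma_k^2=\frac1{12}\Bigl(1-\frac1{k^2}\Bigr)
\]
for the variance of the uniform distribution on $\{0,1/k,\dots,(k-1)/k\}$.

\subsection{Proof of Theorem~\ref{THlower}}\label{SClower}

We call a tuple $(y^1,\dots,y^m)$ of vectors in $\RR^n$ an {\em array}, and
define
\[
 G(n,m)=\sup_{y^1,\dots,y^m\in\RR^n}\ \inf_{t\in[0,1)^m}
 Q\Bigl(\sum_{i=1}^m\fr(y^i+t_i\one)\Bigr).
\]
Given an array, take $S_i=C(y^i)$ and $x=\sum_iy^i\in\overline W$.
Every $z\in W$ satisfies $x-z=\sum_i\fr(y^i+t_i\one)-(\sum_it_i)\one$ for
some $t\in[0,1)^m$. Since $\|x-z\|^2\ge Q(x-z)$, we obtain
\begin{equation}\label{RG}
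 R(n,m)^2\ge G(n,m).
\end{equation}

Formula \eqref{psidef} calls for chains with $d+1$ and $d+2$ points that
lie in nearly orthogonal subspaces and together use almost all $n$
dimensions. These sizes need not be prime powers. We adapt three devices
from the theory of orthogonal arrays \cite{HSS99}: cyclotomic matrices in
the manner of Paley \cite{Pal33}, the development of a difference scheme
due to Bose--Bush \cite{BB52}, and the replacement of a column by a smaller
array. Approximate orthogonality is enough here, which allows us to treat
every size.

\begin{lemma}\label{LMG}
{\rm(1)} $G(n,m)$ is nondecreasing in $n$ and in $m$.

\noindent{\rm(2)} $G(\ell n,m)\ge\ell\,G(n,m)$ for every positive integer $\ell$.

\noindent{\rm(3)} If $q$ is a prime and $1\le u\le q+1$, then
$G(q^2,m_1+\cdots+m_u)\ge q\sum_{c=1}^uG(q,m_c)$.
\end{lemma}

\begin{proof}
(1) Adding a coordinate does not decrease $Q$, and adding the vector $\zero$
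to an array does not change the infimum.

(2) Repeat each coordinate $\ell$ times.

(3) Choose pairwise linearly independent linear forms
$L_1,\dots,L_u:\FF_q^2\to\FF_q$. For each $c$, take an array of $m_c$ vectors
indexed by $\FF_q$ and compose these vectors with $L_c$. For the union of
the resulting arrays and any $t$, the sum of fractional parts is
$\sum_cU^c\circ L_c$, where $U^c$ is a sum of fractional parts for the $c$th
array. On a uniformly random point of $\FF_q^2$, the forms $L_c$ are uniform
and pairwise independent. Variances therefore add, which gives
$Q(\sum_cU^c\circ L_c)=q\sum_cQ(U^c)$.
\end{proof}

The next lemma is the main construction.

\begin{lemma}\label{LMcyc}
Let $k\ge2$ and $m\ge1$, and let $p$ be a prime with $p\equiv1\pmod k$. Then
\begin{equation}\label{recursion}
 \sqrt{G(k(p+1),\,p+m)}\ \ge\
 \sqrt{kp^2\sigma_k^2+k\,G(p+1,m)}-\sqrt{kp}.
\end{equation}
\end{lemma}

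\begin{proof}
Let $B=\FF_p\cup\{\infty\}$ and $\ZZ_k=\ZZ/k\ZZ$. We index the coordinates by
$B\times\ZZ_k$. Fix a surjective homomorphism $\ind:\FF_p^\times\to\ZZ_k$.
For $a\in\FF_p$, put $\iota(a,b)=\ind(b-a)$ if $b\in\FF_p\setminus\{a\}$,
and $\iota(a,\infty)=0$. Define $p$ vectors $y^a$ $(a\in\FF_p)$ by
\[
 y^a_{(b,g)}=
 \begin{cases}
  \fr\bigl((g+\iota(a,b))/k\bigr) & (b\ne a),\\
  0 & (b=a).
 \end{cases}
\]
To these we add an arbitrary array of $m$ vectors indexed by $B$, regarded
as vectors on $B\times\ZZ_k$ that do not depend on $g$.

Fix $t\in[0,1)^{p+m}$, and let $U$ be the sum of fractional parts for the
whole array. The $k$ values of $g\mapsto\fr(g/k+t_a)$ form, in some order,
an arithmetic progression with difference $1/k$. So we can write
\[
 \fr(g/k+t_a)=c_a+h_a(g),\qquad
 \sum_gh_a(g)=0,\qquad \frac1k\sum_gh_a(g)^2=\sigma_k^2,
\]
with $0\le c_a<1$. Then
\begin{equation}\label{Udecomp}
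 U_{(b,g)}=\sum_{a\in\FF_p}c_a+A_{(b,g)}+U'_b+D_b,\qquad
 A_{(b,g)}=\sum_{a\in\FF_p\setminus\{b\}}h_a(g+\iota(a,b)).
\end{equation}
Here $U'\in\RR^B$ is the sum of fractional parts for the added array,
$D_b=t_b-c_b$ for $b\in\FF_p$, and $D_\infty=0$.

\medskip
Claim: $\|A\|^2=kp^2\sigma_k^2$.

\noindent(Proof of Claim)
Let $\omega=e^{2\pi\sqrt{-1}/k}$. Expand
$h_a(g)=\sum_{s=1}^{k-1}\hat h_a(s)\omega^{sg}$, so that
$\sum_s|\hat h_a(s)|^2=\sigma_k^2$. For $1\le s\le k-1$ and $a\in\FF_p$,
define $\chi^{s,a}\in\mathbb{C}^B$ by $\chi^{s,a}_b=\omega^{s\iota(a,b)}$ for
$b\ne a$ and $\chi^{s,a}_a=0$. Then $\|\chi^{s,a}\|^2=p$.
For $a\ne a'$, the map $b\mapsto(b-a)/(b-a')$, with $\infty\mapsto1$, is a
bijection from $B\setminus\{a,a'\}$ onto $\FF_p^\times$. Hence the Hermitian
inner product of $\chi^{s,a}$ and $\chi^{s,a'}$ is
$\sum_{v\in\FF_p^\times}\omega^{s\ind(v)}=0$. Parseval's identity in $g$ now
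gives
\[
 \|A\|^2=k\sum_{s=1}^{k-1}\Bigl\|\sum_{a\in\FF_p}\hat h_a(s)\chi^{s,a}\Bigr\|^2
 =kp\sum_{a\in\FF_p}\sum_{s=1}^{k-1}|\hat h_a(s)|^2=kp^2\sigma_k^2 .
\]
\hfill(End of proof of Claim)

\medskip
We have $\sum_gA_{(b,g)}=0$ for every $b$, so $A$ is orthogonal to all vectors
that do not depend on $g$. The sum of the first three terms in
\eqref{Udecomp} therefore has $Q$-value $kp^2\sigma_k^2+kQ(U')$. The last
term, as a vector on $B\times\ZZ_k$, has norm at most $\sqrt{kp}$. Thus
\[
 \sqrt{Q(U)}\ge\sqrt{kp^2\sigma_k^2+kQ(U')}-\sqrt{kp}.
\]
Taking the infimum over $t$ and the supremum over the added array yields
\eqref{recursion}.
\end{proof}

\begin{lemma}\label{LMpure}
For each fixed $k\ge2$,
\[
 \gamma_k:=\liminf_{n\to\infty}\frac{G(n,\lfloor n/(k-1)\rfloor)}{n^2}
 \ \ge\ \frac{\sigma_k^2}{k-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{RG} and Theorem~\ref{THmt}, $\gamma_k$ is finite. For large $n$,
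let $p$ be the largest prime with $p\equiv1\pmod k$ and $k(p+1)\le n$.
The prime number theorem for arithmetic progressions gives $p/n\to1/k$.
Put $m=\lfloor(p+1)/(k-1)\rfloor$. Then $p+m\le k(p+1)/(k-1)\le n/(k-1)$,
so Lemma~\ref{LMG}(1) gives
$G(n,\lfloor n/(k-1)\rfloor)\ge G(k(p+1),p+m)$.
Divide \eqref{recursion} by $n$ and take lower limits. We obtain
$\gamma_k\ge\sigma_k^2/k+\gamma_k/k$, which is the assertion.
\end{proof}

We next show that
\begin{equation}\label{Glower}
 G(n,m)\ge(1-o(1))\,\frac n{12}\,\psi(n,m)\qquad(\min(n,m)\to\infty).
\end{equation}
By passing to subsequences, it suffices to consider sequences of pairs
$(n,m)$ along which $d=\lfloor n/m\rfloor$ is constant or tends to infinity.

\medskip
Case A: $d=0$. Here $m>n$ and $\psi(n,m)=3n/4$. Lemma~\ref{LMpure} with $k=2$
gives $G(n,m)\ge G(n,n)\ge(1-o(1))n^2/16$.

\medskip
Case B: $d\to\infty$. Fix $k\ge2$. By Lemmas \ref{LMG} and \ref{LMpure},
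\[
 G(n,m)\ge\Bigl\lfloor\frac n{(k-1)m}\Bigr\rfloor G((k-1)m,m)
 \ge(1-o(1))\,nm\,\sigma_k^2 .
\]
Since $k$ is arbitrary and $\psi(n,m)\le m$, \eqref{Glower} follows.

\medskip
Case C: $d\ge1$ is constant. Let $q$ be the largest prime with $q^2\le n$,
so that $q^2/n\to1$. Put
\[
 u=\Bigl\lfloor\frac{q\,d(m-\rho)}n\Bigr\rfloor,\qquad
 u'=\Bigl\lfloor\frac{q\,(d+1)\rho}n\Bigr\rfloor .
\]
Since $n=d(m-\rho)+(d+1)\rho$, we have $u+u'\le q$. Apply
Lemma~\ref{LMG}(3) with $u$ of the numbers $m_c$ equal to
$\lfloor q/d\rfloor$ and $u'$ of them equal to $\lfloor q/(d+1)\rfloor$.
Their sum is at most $q^2m/n\le m$. Lemma~\ref{LMpure} with $k=d+1$ and
$k=d+2$ then gives
\begin{align*}
 G(n,m)&\ge q^3\Bigl(\frac{u\,\sigma_{d+1}^2}{d}
            +\frac{u'\sigma_{d+2}^2}{d+1}\Bigr)-o(q^4)\\
 &=\frac{q^4}{n}\bigl((m-\rho)\sigma_{d+1}^2+\rho\,\sigma_{d+2}^2\bigr)-o(n^2)
  =\frac n{12}\psi(n,m)-o(n^2).
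\end{align*}
As $\psi(n,m)\ge3m/4\ge3n/(4(d+1))$, this proves \eqref{Glower}.

\medskip
It remains to make $x$ integral. Choose a sum $W'$ of $m-1$ \Lnat-convex
sets and $x'\in\overline{W'}$ with $\dist(x',W')=R(n,m-1)$.
The set $\{0,1\}^n$ is \Lnat-convex. Put $W=W'+\{0,1\}^n$ and
$x=\lceil x'\rceil\in\overline W\cap\ZZ^n$. For every $v\in\{0,1\}^n$ we have
$x-x'-v\in[-1,1]^n$, and hence
\[
 \dist(x,W)\ge R(n,m-1)-\sqrt n .
\]
By \eqref{psimax} we have $\psi(n,m-1)\ge\psi(n,m)-1$. Since
$\psi(n,m)\to\infty$, Theorem~\ref{THlower} follows from \eqref{RG} and
\eqref{Glower}.

\subsection{Proof of Theorem~\ref{THupper}}\label{SCupper}

For $y\in\RR^n$ define
\[
 \nu(y)=\int_0^1Q(\lfloor y+t\one\rfloor-y)\,dt .
\]
If $y$ has barycentric coordinates $\lambda_z$ in the convex hull of a chain
$C$, then $\nu(y)=\sum_{z\in C}\lambda_zQ(z)-Q(y)$. Thus $\nu+Q$ is an affine
function on $\overline C$.

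\begin{lemma}\label{LMnu}
If $|C(y)|=k$, then $0\le\nu(y)\le n\sigma_k^2$.
\end{lemma}

\begin{proof}
The vector $\lfloor y+t\one\rfloor$ is constant on each of $k$ intervals that
partition $[0,1)$. Let $\lambda_a$ be their lengths and $\tau_a$ their
midpoints. On the $a$th interval,
$\fr(y_j+t)=\fr(y_j+\tau_a)+(t-\tau_a)$. Hence, for every $j$,
\[
 \frac1{12}=\int_0^1\Bigl(\fr(y_j+t)-\frac12\Bigr)^2dt
 =\sum_{a=1}^k\lambda_a\Bigl(\fr(y_j+\tau_a)-\frac12\Bigr)^2
  +\sum_{a=1}^k\frac{\lambda_a^3}{12}.
\]
We also have
$Q(\lfloor y+\tau_a\one\rfloor-y)=Q(\fr(y+\tau_a\one))
\le\|\fr(y+\tau_a\one)-\one/2\|^2$.
Summing over $j$ gives $\nu(y)\le\frac n{12}(1-\sum_a\lambda_a^3)$, and
$\sum_a\lambda_a^3\ge k^{-2}$ by convexity.
\end{proof}

The function $\nu$ ignores the error in the direction $\one$. We therefore
round by moves orthogonal to $\one$, which the next lemma provides.

\begin{lemma}\label{LMdir}
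Let $w^1,\dots,w^r\in\{0,1\}^n\setminus\{\zero\}$ with $r\ge2$. There is a
nonzero $c\in\RR^r$ with
\[
 \Bigl\|\sum_{i=1}^rc_iw^i\Bigr\|^2\le\frac r{r-1}\sum_{i=1}^rc_i^2\,Q(w^i).
\]
\end{lemma}

\begin{proof}
We choose $c$ in the hyperplane $\sum_ic_i\langle w^i,\one\rangle=0$, on which
the left-hand side equals $Q(\sum_ic_iw^i)$.
If some $Q(w^i)$ vanishes, say $Q(w^1)=0$, take a nonzero $c$ in this
hyperplane with $c_i=0$ for $i\ge3$. Then $Q(c_1w^1+c_2w^2)=c_2^2Q(w^2)$.
Otherwise, in the variables $b_i=c_i\sqrt{Q(w^i)}$, the form
$Q(\sum_ic_iw^i)$ is positive semidefinite with trace $r$. Its restriction to
the hyperplane has trace at most $r$, and hence has an eigenvalue at most
$r/(r-1)$.
\end{proof}

Fix $S_1,\dots,S_m$ and $x\in\overline W$. A {\em state} is a tuple
$(y^1,\dots,y^m)$ with $y^i\in\overline{S_i}$. Let $\Omega_r$ be the set of
states in which at most $r$ of the $y^i$ are nonintegral. For $r\ge2$ put
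\[
 \Phi_r=\Bigl\|\sum_{i=1}^my^i-x\Bigr\|^2+\frac r{r-1}\sum_{i=1}^m\nu(y^i).
\]
As in pipage rounding \cite{AS04}, we move along lines on which this
potential is concave.

\medskip
Claim: For $r\ge2$, every state in $\Omega_r$ can be replaced by a state in
$\Omega_{r-1}$ without increasing $\Phi_r$.

\noindent(Proof of Claim)
Suppose that exactly $r$ vectors, say $y^1,\dots,y^r$, are nonintegral.
For $i\le r$, let $w^i\in\{0,1\}^n$ be the difference of two distinct points
of $C(y^i)$, and take $c$ from Lemma~\ref{LMdir}. The numbers $\tau$ such that
$y^i+\tau c_iw^i\in\overline{C(y^i)}$ for all $i\le r$ form a compact interval
containing $0$. Since $\nu+Q$ is affine on each $\overline{C(y^i)}$, the
potential $\Phi_r$ is a polynomial in $\tau$ of degree at most two on this
interval, and the coefficient of $\tau^2$ is
\[
 \Bigl\|\sum_ic_iw^i\Bigr\|^2-\frac r{r-1}\sum_ic_i^2Q(w^i)\le0 .
\]
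So $\Phi_r$ at one of the endpoints is no larger than at $\tau=0$. At that
endpoint some barycentric coordinate vanishes, and $\sum_i|C(y^i)|$ has
decreased. After finitely many such moves one more vector is integral.
\hfill(End of proof of Claim)

\medskip
Let $\mu=\min(n,m)$, and start from the state given by Lemma~\ref{LMsf},
which lies in $\Omega_\mu$. If $\mu=1$, then \eqref{unbiased} and
\eqref{chaininS} give $\dist(x,W)^2\le n/4$, which suffices.
Let $\mu\ge2$. By Lemma~\ref{LMnu}, \eqref{psimax}, and $\psi(n,m)\le\mu$,
the initial state satisfies
\[
 \Phi_\mu\le\frac\mu{\mu-1}\cdot\frac n{12}\psi(n,m)
 \le\frac n{12}\Bigl(\psi(n,m)+1+\frac1{\mu-1}\Bigr).
\]
On $\Omega_{r-1}$ with $r\ge3$, Lemma~\ref{LMnu} gives
\[
 \Phi_{r-1}-\Phi_r=\frac1{(r-1)(r-2)}\sum_i\nu(y^i)\le\frac n{12(r-2)} .
\]
Applying the Claim for $r=\mu,\mu-1,\dots,2$, we reach a state in $\Omega_1$
with
\[
 \Bigl\|\sum_iy^i-x\Bigr\|^2\le\Phi_2
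 \le\frac n{12}\Bigl(\psi(n,m)+1+\sum_{r=1}^{\mu-1}\frac1r\Bigr)
 \le\frac n{12}\bigl(\psi(n,m)+2+\ln\mu\bigr).
\]
If one vector $y^i$ is still nonintegral, replace it by
$\lfloor y^i+t\one\rfloor$ with $t$ uniform in $[0,1)$. The sum then lies in
$W$ by \eqref{chaininS}. By \eqref{unbiased}, its expected squared distance
from $x$ exceeds the last bound by at most $n/4=3n/12$.
This proves Theorem~\ref{THupper}.

\subsection{Proof of Theorem~\ref{THhad}}\label{SChad}

We round in two stages, first from each chain to one of its edges and then
from the edges to their endpoints. The next lemma bounds the cost of the
first stage.

\begin{lemma}\label{LMedge}
Let $y\in\RR^n$ and $k=|C(y)|\ge2$. There is a random point $Y$ with finitely
many values, each on a segment joining two points of $C(y)$, such that
$\EE Y=y$ and $\EE\|Y-y\|^2\le n(k-2)/20$.
\end{lemma}

\begin{proof}
For $k=2$, take $Y=y$.

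For $k\ge4$, let $t$ be uniform in $[0,1/2)$ and put
\[
 Y=\frac12\Bigl(\lfloor y+t\one\rfloor+\lfloor y+(t+\tfrac12)\one\rfloor\Bigr)
  =\frac12\lfloor2y+2t\one\rfloor .
\]
By \eqref{unbiased} for $2y$, we have $\EE Y=y$ and
$\EE\|Y-y\|^2\le n/16\le n(k-2)/20$.

For $k=3$, the set $\overline{C(y)}$ is a right triangle with legs $\sqrt a$
and $\sqrt b$, where $a+b\le n$. Its inradius is
\[
 \delta=\frac{\sqrt a+\sqrt b-\sqrt{a+b}}2\le\frac{\sqrt2-1}2\sqrt n,
\]
so $\delta^2<n/20$. The three contact points of the incircle cut the triangle
into a central triangle and three corner triangles. If $y$ lies in the
central triangle, it is a convex combination of the contact points. If $y$
lies in a corner triangle, it lies on a segment that has its ends on the two
sides at that corner and is parallel to the chord between their contact
points. This segment has length at most $2\delta$. In both cases $y$ is the
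mean of a random boundary point $Y$ whose values lie in a disc of radius
$\delta$. Hence $\EE\|Y-y\|^2\le\delta^2$.
\end{proof}

For the second stage, put
\[
 f(r)=\frac{(r+1)^2}{16r}.
\]

\begin{lemma}\label{LMseg}
Let $v^1,\dots,v^r\in\{0,1\}^n$ and $p\in[0,1]^r$, where $r\ge2$. There is a
random $\xi\in\{0,1\}^r$ with $\EE\xi=p$ and
\[
 \EE\,\Bigl\|\sum_{i=1}^r(\xi_i-p_i)v^i\Bigr\|^2\le nf(r).
\]
If $r=n$ and no Hadamard matrix of order $n+1$ exists, then $\xi$ can be
chosen so that the inequality is strict.
\end{lemma}

This lemma is a consequence of the results of \cite{Tin26,Pin26} quoted in
Remark~\ref{RMrelated}. A short direct proof is included in
Section~\ref{SCseg}.

To prove Theorem~\ref{THhad}, choose $W$ and $x$ with $\dist(x,W)=R(n,m)$,
and write $x=\sum_iy^i$ as in Lemma~\ref{LMsf}. Suppose that
$y^1,\dots,y^r$ are the nonintegral vectors. Then $r\le\min(n,m)$ and
\begin{equation}\label{budget}
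 \sum_{i=1}^r(|C(y^i)|-2)\le n-r .
\end{equation}
If $r\le1$, then $\dist(x,W)^2\le n/4\le(n+1)^2/16$ by \eqref{unbiased}.
The last inequality is strict unless $n=1$, and for $n=1$ the stated
conditions for equality hold.

Let $r\ge2$. Choose $Y^1,\dots,Y^r$ independently by Lemma~\ref{LMedge}.
Conditionally on their values, write $Y^i=z^i+p_iv^i$, where
$z^i,z^i+v^i\in C(y^i)$, $v^i\in\{0,1\}^n$, and $0\le p_i\le1$.
Take $\xi$ from Lemma~\ref{LMseg} and put
\[
 Z=\sum_{i\le r}(z^i+\xi_iv^i)+\sum_{i>r}y^i\in W .
\]
The second stage has conditional mean error zero, so the mean squared errors
of the two stages add. By \eqref{budget},
\[
 \dist(x,W)^2\le\EE\|Z-x\|^2\le n\Bigl(f(r)+\frac{n-r}{20}\Bigr).
\]
For every integer $u\ge2$ we have
\[
 f(u+1)-f(u)=\frac1{16}\Bigl(1-\frac1{u(u+1)}\Bigr)\ge\frac5{96}>\frac1{20}.
\]
Therefore $\dist(x,W)^2\le nf(n)=(n+1)^2/16$, with strict inequality if $r<n$.

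If equality holds, then $r=n$, so $m\ge n$. By \eqref{budget} the first stage
is then trivial, and the last assertion of Lemma~\ref{LMseg} shows that a
Hadamard matrix of order $n+1$ exists. The converse is Example~\ref{EXhad}.
This proves Theorem~\ref{THhad}.

\subsection{Proof of Lemma~\ref{LMseg}}\label{SCseg}

Step 1 below is an argument going back to Wegmann \cite{Weg80}, and Steps 1
and 3 have close counterparts in \cite{Pin26}. Step 2 is an exchange argument
that takes the place of the variation of the vectors used in
\cite{Tin26,Pin26}.

Put $M=r+1$ and $v^0=\zero$. Choose $p_0\in[0,1)$ so that
$\kappa=\sum_{i=0}^rp_i$ is an integer. Let
$X=\{\xi\in\{0,1\}^M\mid\sum_i\xi_i=\kappa\}$, so that
$\overline X=\{w\in[0,1]^M\mid\sum_iw_i=\kappa\}$ contains $(p_0,\dots,p_r)$.
Write $Vw=\sum_{i=0}^rw_iv^i$. For $w\in\overline X$, let $g(w)$ be the
minimum of $\EE\|V\xi\|^2$ over all random $\xi\in X$ with mean $w$.
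The function $g$ is convex and piecewise affine, and $g(w)-\|Vw\|^2$ is the
least mean squared error of such a rounding of $w$. Let $\varphi$ be the
maximum of this error over $\overline X$, attained at $w^*$. It suffices to
show that $\varphi\le nf(r)$, and that equality with $r=n$ yields a Hadamard
matrix of order $M$.

\medskip
Step 1: Let $F$ be the face of $\overline X$ obtained by fixing the
coordinates in which $w^*$ is $0$ or $1$. Then $w^*$ is in the relative
interior of $F$. Take an affine function $\ell\le g$ with
$\ell(w^*)=g(w^*)$. The quadratic function $\ell(w)-\|Vw\|^2$ attains its
maximum $\varphi$ over $F$ at $w^*$, so it equals
$\varphi-\|V(w-w^*)\|^2$ on $F$. Since $\ell(\xi)\le g(\xi)=\|V\xi\|^2$ for
$\xi\in X$, we obtain
\begin{equation}\label{nearest}
 \|V(\xi-w^*)\|^2\ge\varphi\qquad(\xi\in X\cap F).
\end{equation}
Fix an optimal distribution with mean $w^*$. Its support $X^*$ lies in $F$ and
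its mean squared error is $\varphi$, so equality holds in \eqref{nearest} for
all $\xi\in X^*$. Put $s(\xi)=\frac12\sum_i|\xi_i-w_i^*|$. Under this
distribution,
\begin{equation}\label{means}
 \EE\,s(\xi)=\sum_{i=0}^rw_i^*(1-w_i^*)\le\frac M4 .
\end{equation}

\medskip
Step 2: Let $\xi\in X^*$, $\eta=\xi-w^*$, $s=s(\xi)$, and $e=V\eta$, so that
$\|e\|^2=\varphi$. The positive entries of $\eta$ sum to $s$ and the negative
entries to $-s$. If $s\le1/2$, then $|e_j|\le1/2$ for all $j$, and
$\varphi\le n/4<nf(r)$. Hence we may assume that $s>1/2$ for every
$\xi\in X^*$.

Define $a,b\in[0,1]^n$ by
\[
 a=\frac1s\sum_{i:\,\eta_i>0}\eta_iv^i,\qquad
 b=\frac1s\sum_{l:\,\eta_l<0}|\eta_l|v^l,
\]
so that $e=s(a-b)$. If $\eta_i>0>\eta_l$, then $\xi_i=1$, $\xi_l=0$, and both
$w_i^*$ and $w_l^*$ lie in $(0,1)$. Exchanging $\xi_i$ and $\xi_l$ thus gives
a point of $X\cap F$, and \eqref{nearest} yields
$2\langle e,v^i-v^l\rangle\le\|v^i-v^l\|^2$. We average these inequalities
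with weights $\eta_i|\eta_l|/s^2$. Since the $v^i$ are $\{0,1\}$-vectors, we
get
\[
 \frac{2\varphi}s\le\sum_{j=1}^n(a_j+b_j-2a_jb_j)
 \le\sum_{j=1}^n\frac{1+(a_j-b_j)^2}2=\frac n2+\frac\varphi{2s^2},
\]
where the second inequality follows from $(1-a_j-b_j)^2\ge0$. That is,
\begin{equation}\label{phis}
 \varphi\le\frac{n\,s(\xi)^2}{4s(\xi)-1}\qquad(\xi\in X^*).
\end{equation}
The function $s^2/(4s-1)$ is strictly increasing for $s\ge1/2$ and equals
$f(r)$ at $s=M/4$. By \eqref{means}, some $\xi\in X^*$ has $s(\xi)\le M/4$.
Hence $\varphi\le nf(r)$.

\medskip
Step 3: Suppose that $r=n$ and $\varphi=nf(n)=M^2/16$. By \eqref{phis},
$s(\xi)\ge M/4$ on $X^*$, and then \eqref{means} forces $w^*=\one/2$.
So $M$ is even, $M\ge4$, and $F=\overline X$.
Put $h^i=\one-2v^i\in\{\pm1\}^n$ for $0\le i\le n$, and call a sign vector
{\em balanced} if its entries sum to zero. Then \eqref{nearest} says that
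$\|\sum_i\epsilon_ih^i\|^2\ge M^2$ for every balanced
$\epsilon\in\{\pm1\}^M$. For a uniformly random balanced $\epsilon$ we have
$\EE\,\epsilon_i\epsilon_l=-1/n$ when $i\ne l$, and so
\[
 \EE\,\Bigl\|\sum_i\epsilon_ih^i\Bigr\|^2
 =M^2-\frac1n\Bigl\|\sum_ih^i\Bigr\|^2 .
\]
It follows that $\sum_ih^i=\zero$ and that
$\|\sum_i\epsilon_ih^i\|^2=M^2$ for every balanced $\epsilon$.

Fix $i\ne l$, and compare two balanced vectors that differ exactly in the
positions $i$ and $l$. This gives
$\sum_{u\ne i,l}\epsilon_u\langle h^i-h^l,h^u\rangle=0$ for every balanced
choice of the other $M-2$ signs. Hence the numbers
$\langle h^i-h^l,h^u\rangle$ with $u\ne i,l$ are all equal. Their sum is
$-\langle h^i-h^l,h^i+h^l\rangle=0$, so they all vanish. For each $u$, the $n$
numbers $\langle h^i,h^u\rangle$ with $i\ne u$ are therefore equal. They sum
to $-n$, so each is $-1$. The vectors $(1,h^i)$, $0\le i\le n$, are thus the
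rows of a Hadamard matrix, and Lemma~\ref{LMseg} is proved.

\subsection{Proof of Theorem~\ref{THfew}}\label{SCfew}

Write $x=\sum_iy^i$ with $y^i\in\overline{S_i}$, and put
$Z=\sum_i\lfloor y^i+t_i\one\rfloor\in W$. We choose $t_1,\dots,t_m$ by the
Latin hypercube sampling of McKay--Beckman--Conover \cite{MBC79}. That is,
we divide $[0,1)$ into $m$ equal cells, assign them to the $m$ indices by a
uniformly random bijection, and then choose each $t_i$ independently and
uniformly in its cell. It suffices to show that
$\EE(Z_j-x_j)^2\le(m+1)/12$ for each $j$.

Fix $j$ and put $a_i=1-\fr(y^i_j)$. Then $Z_j-x_j=\sum_if_i(t_i)$, where
$f_i(t)=a_i-1$ for $t<a_i$ and $f_i(t)=a_i$ for $t\ge a_i$.
In the following computation, norms and inner products are those of
$L^2[0,1)$. Let $P$ be the orthogonal projection that averages a function
over each cell, let $h_0(t)=t-1/2$, and let $h=Ph_0$. Then
$\|h\|^2=\sigma_m^2$. With $\theta_i=\fr(ma_i)$, direct integration gives
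\begin{align*}
 \|f_i\|^2&=a_i(1-a_i), & \|f_i-Pf_i\|^2&=\theta_i(1-\theta_i)/m,\\
 2\langle f_i,h_0\rangle&=a_i(1-a_i), &
 2\langle f_i,h_0-h\rangle&=\theta_i(1-\theta_i)/m^2 .
\end{align*}
Since $\langle Pf_i,h\rangle=\langle f_i,h\rangle$, these imply
\begin{equation}\label{lhsid}
 (m-1)\|f_i\|^2+\|Pf_i\|^2=2m\langle Pf_i,h\rangle .
\end{equation}
For $i\ne l$, the cells of $t_i$ and $t_l$ form a uniformly random pair of
distinct cells. Each $f_i$ has integral zero, and therefore
$\EE f_i(t_i)f_l(t_l)=-\langle Pf_i,Pf_l\rangle/(m-1)$.
Using \eqref{lhsid}, we obtain
\begin{align*}
 (m-1)\,\EE(Z_j-x_j)^2
 &=\sum_i\bigl((m-1)\|f_i\|^2+\|Pf_i\|^2\bigr)-\Bigl\|\sum_iPf_i\Bigr\|^2\\
 &=m^2\|h\|^2-\Bigl\|\sum_iPf_i-mh\Bigr\|^2\ \le\ \frac{m^2-1}{12}.
\end{align*}
This is the required upper bound.

For $m=2$, equality is attained by $W=\{\zero,\one\}+\{\zero\}$ and
$x=\one/2$. For $m=3$ and $n=3\ell$, repeat each coordinate $\ell$ times in
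the three-dimensional case of Example~\ref{EXhad}. The summands remain
chains, and the squared distance becomes $\ell=n/3$.

Finally, fix $m\ge1$ and $k\ge2$. Index the coordinates by
$j=(j_1,\dots,j_m)\in\{0,\dots,k-1\}^m$ and put $y^i_j=j_i/k$. For any
$t\in[0,1)^m$ and a uniformly random $j$, the variables $\fr(y^i_j+t_i)$ are
independent, each with variance $\sigma_k^2$. Hence
$G(k^m,m)\ge k^mm\sigma_k^2$. Lemma~\ref{LMG} and \eqref{RG} give
$\liminf_{n\to\infty}R(n,m)^2/n\ge m\sigma_k^2$, and letting $k\to\infty$
completes the proof of Theorem~\ref{THfew}.

\end{document}
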